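# On the Tradeoff Between Fan-Out and Capacity in Network Coding with Permuted Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract: In the limited randomized network coding (L-RNC) scheme of Chen and Kishore, a node with $n$ incoming edges draws $n$ random coefficients and permutes them to encode up to $n!$ outgoing packets. This paper asks how many packets can be encoded in this way before max-flow is lost. We consider acyclic networks with broadcasting and forwarding, over fields of characteristic two, and permutations that are fixed without knowledge of the network. Let $T(n,\delta)$ be the largest number of packets that a node can encode while costing at most $\delta$ units of max-flow in every network whose other coding nodes are fully random. We show that $T(n,0)=2$ for every even $n$, whereas $T(n,0)=n$ when $n$ is an odd prime with primitive root 2. The main result is that, for every $\delta$, there is a constant $c_\delta>0$ with $c_\delta n^{\delta}\le T(n,\delta)\le(\delta+1)n^{\delta+1}$ for all $n$. The permutations behind the lower bound can be used at many nodes at once, at a cost of at most $\delta$ per node.**

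## I. INTRODUCTION

Linear network coding achieves the max-flow capacity of a multicast network [1]. Ho *et al.* [2] showed that independent random coefficients do so with a probability that tends to one as the field grows. In this *exhaustive* scheme (E-RNC), a node with $n$ incoming and $t$ outgoing packets draws $nt$ coefficients. Chen and Kishore [3] proposed the *limited* scheme (L-RNC), in which the node draws $n$ coefficients and applies a different permutation of them to each outgoing packet. They allow any fan-out $t\le n!$ and place no condition on the permutations.

Some condition is needed. The packets $z_1y_1+z_2y_2+z_3y_3$ and $z_1y_1+z_3y_2+z_2y_3$ are equal whenever $y_2$ and $y_3$ are copies of one packet, however large the field is. A similar failure occurs with independent inputs (Section IV). The feasibility bound of [3, Theorem 3.1] therefore cannot hold for arbitrary permutations. Its proof applies the Schwartz–Zippel theorem to a determinant that may be the zero polynomial.

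In this paper, we ask what the *best* permutations achieve. At full capacity, the answer depends on the arithmetic of $n$. A node with an even number of inputs can safely encode only two packets, while for certain primes $n$ it can encode $n$. We then show that a small loss of rate removes the parity obstruction. For fixed $\delta$, giving up $\delta$ units of max-flow permits a fan-out of order at least $n^\delta$ and at most $n^{\delta+1}$. This determines the cost of a fan-out $n^\kappa$, for fixed non-integer $\kappa$ and large $n$, to within one packet. The main difficulty is that one list of permutations must work for every set of outputs and every pattern of dependence among the inputs, including flows of size comparable to $n$.

Several earlier results are related. For E-RNC, transmitting below capacity lowers an outage probability that already vanishes with the field size [3], [4]. Here it compensates for a rank deficiency that persists over all field sizes. The permutations in circular-shift network coding [5] act inside a packet, not on the coefficients. Arsovski [6] used the nonvanishing of the minors of the generic matrix of an abelian group, which in our terms concerns $t\le n$ and coordinate subspaces. Malikiosis and Oussa [7] study maximal minors of group orbits over $\mathbb C$, and Jiang [8] studies linear independence of random permutation matrices. Our parity obstruction is the known one for row-Hamiltonian Latin squares [9], [10]. We know of no earlier bound on the fan-out of L-RNC in terms of its rate loss.

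Section II describes the model. Section III treats L-RNC at full capacity, and Section IV gives the tradeoff. Section V concludes, and the theorems are proved in the Appendix.

## II. SYSTEM DESCRIPTIONS

### A. Networks and Max-Flow

We consider an acyclic network over $\mathbb F_q$, $q=2^u$, with one source and $D$ receivers. Packets are created by the source and by *coding nodes*. As in [3], broadcasting and plain forwarding are allowed, so a packet may be delivered on any number of incoming edges of later nodes. Every coding node uses E-RNC or L-RNC, and different nodes draw their coefficients independently.

A *path* to a receiver $\beta$ is a sequence of packets that starts with a source packet and ends with a packet delivered to $\beta$. Each packet after the first is created by a node that receives the preceding one. The *max-flow* $R_\beta$ is the largest number of packet-disjoint paths to $\beta$.

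The global encoding vector (GEV) of a packet expresses it in terms of the source packets. Let $r_\beta$ be the rank of the GEVs delivered to $\beta$ when the random coefficients are treated as indeterminates. No choice of coefficients gives a larger rank, so outage is certain at any rate above $r_\beta$.

### B. Schedules for L-RNC

Write $[n]=\{1,\dots,n\}$. For a permutation $\pi_i$ of $[n]$, let $P_i$ be the matrix with $P_i\mathbf e_j=\mathbf e_{\pi_i(j)}$.

*Definition 2.1 (Schedule and Loss):* A *schedule* of fan-out $t$ is a fixed list $\Pi=(\pi_1,\dots,\pi_t)$ of distinct permutations of $[n]$. An L-RNC node with inputs $y_1,\dots,y_n$ draws $z$ uniformly from $\mathbb F_q^n$ and creates the packets
$$z^{\mathrm T}P_iy=\sum_j z_{\pi_i(j)}y_j,\qquad i\in[t].$$
The *loss* of $\Pi$ is the maximum of $R_\beta-r_\beta$ over all networks in which one node uses $\Pi$ and all other coding nodes use E-RNC. We denote by $T(n,\delta)$ the largest fan-out of a schedule with loss at most $\delta$.

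Let $K=\mathbb F_2(z_1,\dots,z_n)$. For a subspace $X\subseteq\mathbb F_2^n$, let $X_K$ be its span over $K$. For a vector $\lambda$ indexed by $I\subseteq[t]$, put $P_\lambda=\sum_{i\in I}\lambda_iP_i$.

*Definition 2.2 (Defect):* Let $\rho(I,X)$ be the rank of the bilinear form $(\lambda,x)\mapsto z^{\mathrm T}P_\lambda x$ on $K^I\times X_K$. The *defect* of $\Pi$ is
$$\operatorname{def}(\Pi)=\max_{I,X}\big[\min(|I|,\dim X)-\rho(I,X)\big].$$

## III. PERFORMANCE ANALYSIS FOR L-RNC SCHEDULES

### A. A Bound for Arbitrary Networks

The defect of a schedule controls its effect on every network.

*Theorem 3.1:* Consider a network with $N$ coding nodes, in which each L-RNC node $v$ uses a schedule $\Pi_v$. Then every receiver satisfies
$$r_\beta\ \ge\ R_\beta-\sum_v\operatorname{def}(\Pi_v). \tag{1}$$
Suppose that the source packets are independent uniform combinations of $\omega$ information symbols, where $\omega$ is at most the right side of (1) for every $\beta$. Then the outage probability is at most $D\omega(N+1)/q$.

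*Proof:* See Appendix A. ∎

In particular, the loss of a schedule is at most its defect.

### B. Schedules Without Loss

*Theorem 3.2:* In a schedule with loss zero, $\pi_i^{-1}\pi_{i'}$ is an $n$-cycle for all $i\ne i'$. Moreover:

1. $T(n,0)=2$ for every even $n$.
2. $T(n,0)=n$ if $n$ is an odd prime and 2 is a primitive root modulo $n$.

In both cases, the optimum is attained by consecutive cyclic shifts, with defect zero.

*Proof:* See Appendix B. ∎

Thus a node with 11 or 13 inputs can encode 11 or 13 packets without loss, but a node with 12 inputs can encode only two.

## IV. TRADEOFF BETWEEN FAN-OUT AND CAPACITY

We now allow the node to give up part of the max-flow.

*Theorem 4.1:* For every integer $\delta\ge0$ there is a constant $c_\delta>0$ such that, for all $n\ge1$,
$$c_\delta\,n^{\delta}\ \le\ T(n,\delta)\ \le\ (\delta+1)\,n^{\delta+1}. \tag{2}$$
The lower bound is achieved by a schedule of defect at most $\delta$.

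*Proof:* See Appendix C. ∎

By Theorem 3.2, neither exponent in (2) can be replaced by the other at $\delta=0$: the fan-out is bounded for even $n$, and it equals the upper bound for the primes in part 2. The schedule in Theorem 4.1 depends neither on the network nor on $q$. By Theorem 3.1, it costs at most $\delta$ units at each node that uses it.

*Corollary 1:* If $n$ is even and $3\le t\le c_1n$, the least loss at fan-out $t$ is exactly one. If $\kappa>0$ is a fixed non-integer and $n$ is large, the least loss at fan-out $\lfloor n^\kappa\rfloor$ is $\lfloor\kappa\rfloor$ or $\lfloor\kappa\rfloor+1$.

*Proof:* Deleting permutations does not increase the defect. The first claim follows from Theorem 3.2 and (2) with $\delta=1$. For the second, apply the lower bound with $\delta=\lfloor\kappa\rfloor+1$ and, if $\kappa>1$, the upper bound with $\delta=\lfloor\kappa\rfloor-1$. □

The network behind the upper bound in (2) delivers one packet on several incoming edges. A polynomial limit remains even when the inputs are independent. If $t>(\delta+1)n^{\delta+2}$, then some $\delta+2$ permutations agree on positions $1,\dots,\delta+2$. Give the node $n$ distinct source packets. Let the receiver hear these $\delta+2$ outputs and overhear source packets $\delta+3,\dots,n$. The outputs coincide modulo the overheard packets, so $R_\beta=n$ but $r_\beta=n-\delta-1$.

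## V. CONCLUDING REMARKS AND FUTURE WORK

We have shown that, at a bounded cost in max-flow, $n$ permuted coefficients support a polynomial fan-out, and that its exponent equals the cost to within one. For $\delta\ge1$, the two sides of (2) still differ by a factor of order $n$. Our schedules for this case come from a random construction with unoptimized constants, and explicit ones would be useful. The value of $T(n,0)$ for the remaining odd $n$ is also open. By Theorem 3.2, the equality $T(n,0)=n$ requires a row-Hamiltonian Latin square, or equivalently a perfect 1-factorization of $K_{n,n}$ [9].

## APPENDIX

### A. Proof of Theorem 3.1

We follow a flow through the network, as in [4], [11]. Fix $R_\beta$ packet-disjoint paths and process the coding nodes in topological order. The *frontier* consists of the last packet created so far on each path. Initially its GEVs have rank $R_\beta$.

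Consider a node $v$ whose outputs in a set $I$ lie on the paths. These outputs replace $|I|$ frontier packets, all of which are inputs of $v$. Let $B$ be the span of the other frontier GEVs, and let $E$ be the field generated over $\mathbb F_2$ by the indeterminates of earlier nodes. Form the matrix whose $n$ rows are the input GEVs of $v$ modulo $B$, and let $X\subseteq E^n$ be its column space.

The old frontier has rank at most $\dim B+\min(|I|,\dim X)$. If $v$ uses E-RNC, the new frontier has exactly this rank. If $v$ uses L-RNC, the new rank is $\dim B+\rho(I,X)$, where $\rho$ is computed over $E(z)$.

Write $E=E'(y)$ for one indeterminate $y$. The quotient of $E'[y]^n$ by $X\cap E'[y]^n$ is torsion-free, hence free. So $X$ has a polynomial basis that stays independent at $y=0$. Setting $y=0$ preserves $\dim X$ and cannot raise $\rho$. Repeating this step leads to a binary subspace, and therefore
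$$\rho(I,X)\ge\min(|I|,\dim X)-\operatorname{def}(\Pi_v).$$
The frontier rank thus falls by at most $\operatorname{def}(\Pi_v)$ at $v$, which proves (1).

At rate $\omega$, each receiver has a nonzero $\omega\times\omega$ minor of degree at most $\omega(N+1)$ in the random coefficients. The Schwartz–Zippel theorem and a union bound give the outage estimate. ∎

### B. Proof of Theorem 3.2

A *pair* is $(I,X)$ with $\emptyset\ne I\subseteq[t]$ and $0\ne X\subseteq\mathbb F_2^n$. For any pair, we write
$$k=|I|,\qquad h=\dim X,\qquad r=\rho(I,X)\ge1 .$$
We let $U\subseteq K^I$ and $W\subseteq X_K$ be the left and right kernels of its bilinear form. Their dimensions are $k-r$ and $h-r$. The following lemma is a form of a classical fact on matrix spaces of bounded rank [12].

*Lemma A.1:* If $\lambda\in U$ and $x\in W$, then $P_\lambda x=0$.

*Proof:* For $i\in I$, differentiating $z^{\mathrm T}P_ix=0$ with respect to $z_s$ gives $(P_ix)_s+z^{\mathrm T}P_i\,\partial_sx=0$. Multiply by $\lambda_i$ and sum over $i$. Since $X$ is binary, $\partial_sx\in X_K$, so the second terms sum to zero. □

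We now prove the theorem. If $\pi_i^{-1}\pi_{i'}$ is not an $n$-cycle, then $\pi_i(J)=\pi_{i'}(J)$ for some nonempty $J\subsetneq[n]$. Forward one source packet to the inputs in $J$ and a second to the other inputs, and let the receiver hear outputs $i$ and $i'$. These outputs are equal, so $R_\beta=2$ and $r_\beta=1$.

Hence the values $\pi_i(1)$ in a lossless schedule are distinct, and $t\le n$. For even $n$, an $n$-cycle is odd. Any two of the permutations then have opposite signs, so $t\le2$.

For the converse, let $C$ be the matrix of an $n$-cycle and $P_i=C^{i-1}$, with $t=2$ in part 1 and $t=n$ in part 2. Suppose that some pair has nonzero $\lambda\in U$ and $x\in W$. Put $f(y)=\sum_{i\in I}\lambda_iy^{i-1}$, and let $g$ be the monic greatest common divisor of $f$ and $y^n-1$. By Lemma A.1, $g(C)x=0$. The coefficients of $g$ lie in $K$ and are algebraic over $\mathbb F_2$, so $g$ is binary.

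If $g$ divides $y-1$, then $x$ is a multiple of the all-ones vector $\mathbf 1$. This is impossible because $z^{\mathrm T}P_i\mathbf 1\ne0$. In part 1 there is no other possibility. In part 2, the polynomial $1+y+\dots+y^{n-1}$ is irreducible over $\mathbb F_2$, and it is the only other candidate for $g$. It forces $I=[n]$. The rows $z^{\mathrm T}P_i$ are then independent, since they form a permutation matrix at $z=\mathbf e_1$. This contradicts $x\ne0$. ∎

### C. Proof of Theorem 4.1

For the upper bound, suppose that $t>(\delta+1)n^{\delta+1}$. As $t\le n!$, we have $n\ge\delta+2$. Some $\delta+2$ permutations agree on positions $1,\dots,\delta+1$. Deliver distinct source packets to these positions, and forward one more source packet to all the others. The $\delta+2$ outputs are equal. A receiver that hears only these outputs has $R_\beta=\delta+2$ and $r_\beta=1$, so the loss exceeds $\delta$.

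A single permutation has defect zero. For the lower bound, we may therefore assume that $\delta\ge1$ and that $n$ is large. Put
$$d=\delta+1,\qquad \ell=\log_2n,\qquad t=\lfloor c\,n^{d-1}\rfloor,$$
where $c\le1/2$ is a small positive constant depending on $d$. Choose $\pi_1,\dots,\pi_t$ independently and uniformly. We show that, with positive probability, deleting at most half of them leaves a schedule of defect less than $d$. Implied constants depend only on $d$.

We first introduce some notation. The *hull* of $W$ is the smallest binary subspace whose span over $K$ contains $W$. A pair is *full* if this hull is $X$. It is *reduced* if it is full and no coordinate vanishes identically on $U$. Any pair with $U,W\ne0$ can be reduced: replace $X$ by the hull of $W$, and then delete the indices that vanish on the new $U$. Neither step decreases $\dim U$ or $\dim W$.

A vector $x$ *separates* coordinates $j,j'$ if $x_j\ne x_{j'}$, and a subspace separates them if one of its vectors does. Let $\mu(x)$ or $\mu(X)$ be the size of a largest matching of separated coordinates. No two coordinates outside such a matching are separated. It follows that $h\le2\mu(X)+1$, and that at most $(nQ)^{2\mu+1}$ vectors $x\in\mathbb F_Q^n$ have $\mu(x)\le\mu$.

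Let $\mathcal O(x)$ be the set of rearrangements of $x$. Then $|\mathcal O(x)|\ge2^{\mu(x)}$. If $x$ has at least $h$ distinct entries, then also $|\mathcal O(x)|\ge n!/(n-h+1)!$. For fixed $x\in\mathbb F_Q^n$, the expected number of sets of $r+m$ indices whose vectors $P_ix$ span at most $r$ dimensions is at most
$$t^r\left(\frac{t\,Q^r}{|\mathcal O(x)|}\right)^{m}. \tag{3}$$
Indeed, some $r$ of these vectors span the others, and the $P_ix$ are independent and uniform on $\mathcal O(x)$.

The next lemma lets us apply (3) to pairs. Let $Q(a)$ denote the least power of two exceeding $a$.

*Lemma A.2:* A full pair has a vector $\xi$ of binary polynomials of degree at most $r+1$, whose entries satisfy exactly the binary linear relations that hold on $X$. For every specialization $x$ of $\xi$, the vectors $P_ix$, $i\in I$, span at most $r$ dimensions. If the pair is reduced, then $P_\lambda\xi=0$ for a vector $\lambda$ of nonzero polynomials of degree at most $r+1$. Furthermore:

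1. Over $\mathbb F_{Q(2r+2)}$, some specialization has $\mu(x)\ge\mu(X)/2$.
2. Over $\mathbb F_{Q(h^3)}$, some specialization has at least $h$ distinct entries.
3. If the pair is reduced and $k\le n$, some specialization over $\mathbb F_{Q(n^3)}$ has $\mu(x)=\mu(X)$ and keeps every $\lambda_i$ nonzero.

*Proof:* Cramer's rule gives bases of $U$ and $W$ with polynomial entries of degree at most $r$. Let $\lambda$ and $\xi$ be combinations of these bases with new indeterminates as coefficients. A binary relation holds on $\xi$ exactly when it holds on $W$, and hence exactly when it holds on $X$. Lemma A.1 gives $P_\lambda\xi=0$, as well as $k-r$ independent relations among the $P_i\xi$. Their minors of order $r+1$ therefore vanish identically.

For part 1, a random specialization keeps two separated coordinates separated with probability at least $1/2$. For parts 2 and 3, note that $r+1\le h\le n$ and that $X$ has $h$ mutually separated coordinates. In each case, the product of the polynomials to be kept nonzero has degree less than the field size. □

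We also need an anti-concentration bound. It uses switchings, a standard device for random regular matrices (see, e.g., [13]).

*Lemma A.3:* Fix vectors $w_{ij}$, $(i,j)\in I\times[n]$, in a binary vector space, and a matching $\mathcal M$ on $[n]$ of size at most $n/100$. Call $(i,\{j,j'\})\in I\times\mathcal M$ a *slot*, with *value* $w_{ij}+w_{ij'}$. Suppose that there are $M$ disjoint groups of $\tau$ slots, each with linearly independent values. Then, for large $n$,
$$\Pr\Big(\sum_{i,j}w_{ij}\otimes\mathbf e_{\pi_i(j)}=0\Big)\le2^{-0.9\tau n}+0.93^{M}.$$

*Proof:* If a slot has value $v$ and unordered image $\{\pi_i(j),\pi_i(j')\}=\{s,s'\}$, call $v\otimes(\mathbf e_s+\mathbf e_{s'})$ its *increment*. Condition on all unordered images and on the images of unmatched coordinates. The sum is then uniform on a coset of the span of the increments. So the probability is at most $\mathbb E\,2^{-Z}$, where $Z$ is the dimension of this span.

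Expose the unordered image of one slot from each group in turn, and let $S$ be the span of the increments exposed so far. Suppose that $\dim S<0.9\tau n$, and that the next group has values $v_1,\dots,v_\tau$. Put $N_p=\{y\in\mathbb F_2^n:v_p\otimes y\in S\}$. The spaces $v_p\otimes N_p$ are in direct sum inside $S$, so $\dim N_p<0.9n$ for some $p$. We expose that slot.

The sets $\{s,s'\}$ with $\mathbf e_s+\mathbf e_{s'}\in N_p$ are the edges of disjoint cliques, whose sizes $n_1,n_2,\dots$ satisfy $\sum(n_i-1)\le\dim N_p$. There are thus at most $\binom{0.9n+1}{2}$ of them. The exposed image is a uniform 2-subset of at least $0.98n$ unused values. Hence $\dim S$ increases with probability at least $0.15$.

At every step, the quantity $2^{-\dim S}\,\mathbb 1\{\dim S<0.9\tau n\}$ is therefore multiplied by at most $0.925$ in conditional expectation. This gives $\mathbb E\,2^{-Z}\le2^{-0.9\tau n}+0.925^M$. □

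We now exclude pairs of small and medium size. Call $I$ *bad* if $|I|\le12d$ and some full pair $(I,X)$ has $h=k$ and $r=k-d$.

*Lemma A.4:* If $c$ is small enough, the expected number of bad sets is at most $t/4$, and the following hold with probability $1-o(1)$.

- (a) Every nonzero $\lambda\in\mathbb F_2^t$ of weight $k$ has $\dim\ker P_\lambda\le k\ell^2$.
- (b) Every full pair with $\dim U\ge2$ has $\mu(X)\le2r\ell^2$.
- (c) No reduced pair has both $k$ and $\mu(X)$ in $[\ell^2,n/\ell^2]$.
- (d) No reduced pair has $\dim U\ge2$ and $12d<k=h\le3\ell^2$.
- (e) No full pair has $h\le3\ell^2$, $\dim W\ge d-1$ and $\dim U\ge n^{0.9}$.

*Proof:* Fix $k$ with $d<k\le12d$, and let $Q=Q(k^3)$. By Lemma A.2(2) and (3), the expected number of bad $k$-sets is $O\big(t^k\sum_{\mathcal O}|\mathcal O|^{1-d}\big)$. Here the sum runs over the orbits in $\mathbb F_Q^n$ with at least $k$ distinct entries.

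Only $O(1)$ of these orbits have fewer than $Q+k$ entries different from the most frequent one, and each has size at least $(n/2)^{k-1}$. There are at most $(n+1)^Q$ others, each of size at least $\binom n{Q+k}$. The sum is therefore $O(n^{-(k-1)(d-1)})$, and the expectation is $O(c^{k-1}t)$. Summing over $k$ gives at most $t/4$ for small $c$.

(a) Conditioning on all but one of the permutations in $P_\lambda$ gives $\Pr(P_\lambda x=0)\le1/|\mathcal O(x)|$ for binary $x$. Thus $\mathbb E|\ker P_\lambda|\le n+1$. By Markov's inequality, (a) fails with probability at most $\sum_kt^k(n+1)2^{-k\ell^2}=o(1)$.

(b) If (b) fails, Lemma A.2(1) gives a vector $x$ over a field of size $Q\le8r$ with $\mu(x)\ge r\ell^2$. Moreover, $r+2$ of the $P_ix$ span at most $r$ dimensions. Summing (3) with $m=2$, orbit by orbit, bounds the probability by
$$\sum_{r\le n} t^{r+2}Q^{2r}(n+1)^Q\,2^{-r\ell^2}=\sum_{r\le n}2^{O(r\ell)-r\ell^2}=o(1).$$

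(c) Write $\mu=\mu(X)$. Lemma A.2(3) gives a solution of $P_\lambda x=0$, and there are $2^{O((k+\mu)\ell)}$ candidates for $(I,\lambda,x)$. For each candidate, apply Lemma A.3 with $w_{ij}=\lambda_ix_j$, $\tau=1$ and $M=k\mu$. It is a solution with probability at most $2^{-0.9n}+0.93^{k\mu}$. Since $(k+\mu)\ell\le2n/\ell$ and $k\mu\ge(k+\mu)\ell^2/2$, the union bound is $o(1)$.

(d) Assume (b), and consider such a pair. Let $J$ be the complement of a largest class of unseparated coordinates, and put $m=|J|$. Then $k-1\le m\le2\mu(X)\le12\ell^4$. In Lemma A.2, write $\xi=\gamma\mathbf 1+\xi'$, where $\xi'$ has support exactly $J$. The vector $P_\lambda\xi'$ is a multiple of $\mathbf 1$ with at most $km<n$ nonzero entries, so it is zero. Hence every value among the $\pi_i(j)$, $(i,j)\in I\times J$, occurs at least twice.

For fixed $I$ and $J$, expose these $km$ values in turn. At least half of them must repeat an earlier value, which has probability at most $2^{km}(2km/n)^{km/2}\le n^{-km/3}$. Since $k,m\ge12d$, there are at most $n^{dk+m}\le n^{km/6}$ choices of $(I,J)$. The union bound is $o(1)$.

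(e) Assume (b) again. Lemma A.2(2) gives a vector $x$ over a field of size $Q\le2h^3$, with at least $h$ distinct entries and $\mu(x)\le6\ell^4$. There are $2^{O(\ell^5)}$ such vectors. Since $r\le h-1$ and $d\le h\le3\ell^2$,
$$\frac{t\,Q^r}{|\mathcal O(x)|}\le c\,n^{d-1}\Big(\frac{4h^3}{n}\Big)^{h-1}\le\frac12 .$$
The last step uses small $c$ when $h=d$, and large $n$ when $h>d$. By (3) with $m=\lceil n^{0.9}\rceil$, the probability is at most $2^{O(\ell^5)-n^{0.9}}=o(1)$. □

Large pairs need a different argument, because there are too many subspaces $X$ for a direct union bound. We replace the two kernels by binary spaces of polylogarithmic dimension. These spaces impose more binary constraints than the number of bits needed to describe them.

*Lemma A.5:* With probability $1-o(1)$, there is no full pair with $k=h>n^{0.95}$ and $r=k-d$ that satisfies both of the following conditions.

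- (i) Every nonzero vector of $U$ has weight greater than $n^{0.9}$.
- (ii) For every $J\subseteq[n]$ with $|J|\le n^{0.9}$, the image of $W$ in $K^n/(K^J+K\mathbf 1)$ has dimension at least 2.

*Proof:* Suppose that such a pair exists. Put $m=\lceil n^{0.8}\rceil$, $L=\lceil\ell^2\rceil$ and $F=\mathbb F_{Q(n^3)}$.

**Step 1: Specialization.** Using (i), (ii) and $h\ge mL$, respectively, we can greedily choose three families:

- $m$ disjoint $d$-subsets of $I$, onto each of which $U$ projects surjectively;
- $m$ disjoint 3-subsets of $[n]$, on each of which $W$ has dimension 2 modulo constants;
- $m$ disjoint $L$-subsets of $[n]$, onto each of which $X$ projects surjectively.

Take $L$ independent copies of the indeterminates in Lemma A.2. In each copy, each set of the first two families gives a nonzero minor formed from the polynomial basis of $U$ or $W$. On each set of the third family, the entries of $\xi$ are linearly independent over $\mathbb F_2$, so their $L$ copies form a nonzero $L\times L$ determinant. The product of all these polynomials has degree $O(mLn)<n^3$, and so it is nonzero at some point over $F$.

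Specialize the bases of $U$ and $W$ at the $L$ resulting values of $z$, and include all Galois conjugates. This yields $O(\ell^3)$ subspaces $U_\gamma\subseteq F^I$ and $W_\gamma\subseteq F^n$. Each $U_\gamma$ has the property of the first family, and each $W_\gamma$ that of the second. The sum $\sum_\gamma W_\gamma$ has the property of the third.

The spaces $\sum U_\gamma$, $F\mathbf 1+\sum W_\gamma$ and $\sum U_\gamma\otimes W_\gamma$ are Galois invariant. They are therefore the $F$-spans of binary spaces $U'$, $W'$ and $\mathcal A\subseteq U'\otimes W'$, with $\dim U',\dim W'\le\ell^4$. By Lemma A.1,
$$\sum_{i,j}A_{ij}\,\mathbf e_{\pi_i(j)}=0\qquad\text{for all }A\in\mathcal A. \tag{4}$$

**Step 2: Removal of light vectors.** Start with $I_0=\emptyset$. As long as the restriction of $U'$ to $I\setminus I_0$ contains a nonzero vector of weight at most $n^{0.7}$, add its support to $I_0$. Each step lowers the dimension of the restriction, so finally $|I_0|\le\ell^4n^{0.7}<m$. Construct $J_0\subseteq[n]$ from $W'$ in the same way.

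Let $\bar U$ be the restriction of $U'$ to $I\setminus I_0$. Let $\bar W$ be the restriction of $W'$ to $[n]\setminus J_0$, modulo constants. Put $a=\dim\bar U$ and $b=\dim\bar W$, and let $\tau$ be the dimension of the image of $\mathcal A$ in $\bar U\otimes\bar W$.

Each of the three families has a member that avoids the removed coordinates. Hence every $U_\gamma$ has an image of dimension $d$, every $W_\gamma$ has an image of dimension at least 2, and $b\ge L-1$. Choose a basis of $\bar W\otimes F$ from the images of the $W_\gamma$, and tensor each basis vector with the image of its own $U_\gamma$. This shows that $\tau\ge db$, and the symmetric argument shows that $\tau\ge2a$. We have $k\le n$, and also $k\le t\le n/2$ if $d=2$. Therefore
$$\ell^2\le\tau\le\ell^8,\qquad ak+bn\le\tau\Big(\frac k2+\frac nd\Big)\le\frac56\,\tau n. \tag{5}$$

**Step 3: Counting.** Consider all tuples $(I,I_0,J_0,U',W',\mathcal A)$ with $\mathbf 1\in W'$ that satisfy (5) and the above bounds on sizes, dimensions and weights. This collection does not depend on the permutations.

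There are $2^{O(n\ell)}$ choices of $I,I_0,J_0,a,b$. The space $U'$ has a basis in which all but $a$ vectors are supported on $I_0$, giving $2^{ak+o(n)}$ choices. Likewise, there are $2^{(b+1)n+o(n)}$ choices of $W'$, and then at most $2^{\ell^{16}}$ choices of $\mathcal A$. For each $\tau$, there are thus at most $2^{5\tau n/6+O(n\ell)}$ tuples.

**Step 4: Probability.** Fix a tuple and put $m'=\lceil n^{0.6}\rceil$. Nonzero vectors of $\bar U$ have weight above $n^{0.7}$. So we can greedily find $m'$ disjoint $a$-subsets of $I\setminus I_0$, each of which gives a coordinate basis of the dual space $\bar U^*$.

Since $\mathbf 1\in W'$, each nonconstant restricted vector of $W'$ has more than $n^{0.7}$ zeros and more than $n^{0.7}$ ones. So we can also greedily find a matching outside $J_0$ that consists of $m'$ groups of $b$ edges, where the functionals $x_j+x_{j'}$ of each group form a basis of $\bar W^*$.

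Let $w_{ij}\in\mathcal A^*$ be the functional $A\mapsto A_{ij}$. The product of an $a$-subset and a group of edges contains $\tau$ slots with independent values. By Lemma A.3, the probability of (4) is at most
$$2^{-0.9\tau n}+0.93^{\,n^{1.2}}\le2^{1-0.9\tau n}.$$
Since $\tau\ge\ell^2$ and $0.9>5/6$, the union bound over all tuples is $o(1)$. □

We can now complete the proof of Theorem 4.1. By Markov's inequality, there is an outcome with at most $t/2$ bad sets in which (a)–(e) and the conclusion of Lemma A.5 hold. By (a), its permutations are distinct. Delete one index from each bad set, leaving at least $t/2$ permutations.

Suppose that the remaining schedule has defect at least $d$. Shrinking $I$ or $X$ cannot raise $\rho$, so some pair has $h=k$ and $r\le k-d$. Choose such a pair with $k$ minimal. Then $r=k-d$, since otherwise we could drop one index and one dimension.

This pair is reduced. If the hull of $W$ lay in a hyperplane of $X$, passing to that hyperplane would lower $r$ by one, and we could then drop any index. If an index vanished on $U$, deleting it would lower $r$ by one, and we could then pass to any hyperplane.

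Since $I$ is not bad, $k>12d$. By (d), $k>3\ell^2$. By (b), $\ell^2\le(k-1)/2\le\mu(X)\le2k\ell^2$. Property (c) now forces $k>n^{0.95}$. It remains to verify conditions (i) and (ii) of Lemma A.5.

**Condition (i):** Suppose that $0\ne\lambda\in U$ has support $I'$ with $|I'|\le n^{0.9}$. Applying Lemma A.1 to $(I',X)$ shows that $P_\lambda$ has nullity at least $k-n^{0.9}$ over $K$. Clear denominators, and let $\lambda^0$ be the binary coefficient vector of the lexicographically largest monomial in $\lambda$. The minors of $P_\lambda$ are homogeneous in $\lambda$, so those that vanish at $\lambda$ also vanish at $\lambda^0$. Then $P_{\lambda^0}$ has nullity at least $k-n^{0.9}>n^{0.9}\ell^2$, contradicting (a).

**Condition (ii):** Suppose that it fails for $J$, and put $X_1=X\cap(\mathbb F_2^J+\mathbb F_2\mathbf 1)$. The pair $(I,X_1)$ has a right kernel of dimension at least $d-1\ge1$, and rank at most $n^{0.9}$. Keep $\lceil2n^{0.9}\rceil$ of its indices and reduce it. The resulting pair $(I_2,X_2)$ has rank at most $n^{0.9}$, and satisfies
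$$\dim U\ge n^{0.9},\qquad\dim W\ge d-1,\qquad n^{0.9}\le|I_2|\le3n^{0.9}.$$
By (b), $\mu(X_2)\le n/\ell^2$. By (c), it follows that $\mu(X_2)<\ell^2$. Hence $\dim X_2\le3\ell^2$, contradicting (e).

Both conditions hold, which contradicts Lemma A.5. The remaining schedule therefore has defect at most $d-1=\delta$ and fan-out at least $\lfloor cn^\delta\rfloor/2$. By Theorem 3.1, its loss is at most $\delta$. ∎
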